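# Minimax Multi-Task Reinforcement Learning without Model Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ players who concurrently learn $M$ tabular episodic Markov decision processes (MDPs) whose rewards and transitions may differ arbitrarily. We show that cooperation helps whenever their optimal trajectories overlap, and we measure the overlap by a *joint coverability* coefficient $C$. With $S$ states, $A$ actions and $K$ episodes per player, the minimax collective regret is $\sqrt{S\min\{C(M+A),\,MA\}\,MK}$, up to logarithms and powers of the horizon. The upper bound is attained by a polynomial-time algorithm in which players exchange only votes on state-action pairs. A modification also keeps the worst-case guarantee of individual learning.

## 1 Introduction

Agents deployed together often face very different environments in which the same few behaviors are useful. Two patients may respond differently to nearly every exercise that an assistive robot can propose, while only a few exercise sequences are ever the best. Each agent has little data, and the data of the others say little about its own model. One would still hope that the group can discover which behaviors deserve to be explored.

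Theory for multi-task reinforcement learning (RL) has mostly obtained its gains by pooling data across related models [1, 3, 4, 5, 6, 7]. Zhang and Wang [1] ask for algorithms that outperform individual learners in favorable cases and never have worse guarantees. They give one for MDPs whose parameters are within a known $\epsilon$ of each other. Its benefit comes from *subpar* state-action pairs, whose suboptimality gaps exceed $96H\epsilon$, where $H$ is the horizon. These pairs are useless to every player and need only be explored collectively. However, if two tasks' rewards differ by $1/96$ at a single pair, no pair is subpar and the benefit disappears. Does it matter that the models are close, or only that most pairs are of little use to anyone?

We show that the second property suffices. This is not obvious in an MDP. No player has enough episodes to solve its task alone at the accuracy we want, and samples cannot be pooled. Moreover, a useful action can look useless because a later action has not been discovered, while the later action is never tried because nobody reaches its state. Our contributions are as follows.

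1. We introduce the *joint coverability* of a collection of tasks. It depends only on the occupancy measures of their optimal policies, and it can be constant when the models are far apart.

2. We design Toll-Audit (Algorithm 1), whose collective regret is $\tilde O\big(H^6\sqrt{CS(M+A)MK}\big)$ when the joint coverability is at most $C$. There is no lower-order term. Once $M\ge A$, the regret per player depends on $A$ only logarithmically, even if no player has time to try every action. The general guarantee makes no assumption on the tasks, and a safeguard rules out negative transfer.

3. We prove a lower bound that matches in $C,S,A,M$ and $K$ simultaneously. This determines the minimax regret up to logarithms and powers of $H$.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides polylogarithmic factors in $M,S,A,K$.

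**Multi-task RL in episodic MDPs.** The tasks share a set $\mathcal A$ of $A\ge2$ actions and a set $\mathcal S$ of $S$ states, partitioned into layers $\mathcal S_1,\dots,\mathcal S_H$. Transitions go from $\mathcal S_h$ to $\mathcal S_{h+1}$, where $\mathcal S_{H+1}=\{\bot\}$. All functions of the state vanish at $\bot$. Player $p\in[M]$ has an initial distribution $\nu_p$ on $\mathcal S_1$, a transition kernel $\mathbb P_p$, and rewards in $[0,1]$ with means $R_p$. These are unknown and arbitrary. We abbreviate a pair $(s,a)$ by $e$.

**Interaction process.** We use the protocol of [1]. In episode $k\in[K]$, each player $p$ executes a policy $\pi^k(p)$ in its own MDP. Communication is allowed between episodes.

**Policy and value functions.** A policy is a map $\pi:\mathcal S\to\mathcal A$. In task $p$, its value function is $V_p^\pi$ and its expected return is $V_{0,p}^\pi=\langle\nu_p,V_p^\pi\rangle$. It is optimal if it attains $V_{0,p}^\star=\max_\pi V_{0,p}^\pi$. The probabilities that it visits $e$ and $s$ are $d_p^\pi(e)$ and $d_p^\pi(s)$. For a function $F$ of the state, let
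$$\mathcal T_pF(e)=R_p(e)+\mathbb P_pF(e).$$

**Performance metric.** The collective regret is
$$\mathrm{Reg}(K)=\sum_{p=1}^M\sum_{k=1}^K\big(V_{0,p}^\star-V_{0,p}^{\pi^k(p)}\big).$$

**Baseline: individual learning.** For any number $t\ge1$ of episodes, the MVP algorithm has regret $\tilde O(\sqrt{H^3SAt})$ with high probability [20, Theorem 1]. Running it separately for each player gives collective regret $\tilde O(M\sqrt{H^3SAK})$.

**Notion of overlap.** A *profile* $\boldsymbol\pi=(\pi_1,\dots,\pi_M)$ assigns a policy to each player.

**Definition 1.** The joint coverability of a profile is
$$\mathrm{Cov}(\boldsymbol\pi)=\frac1H\sum_e\max_p d_p^{\pi_p}(e)\in[1,M].$$
The joint coverability $C^\star$ of the tasks is the minimum of $\mathrm{Cov}(\boldsymbol\pi)$ over profiles of optimal policies. For $C\ge1$, the *uncovered mass* of a profile is
$$\mathrm{unc}_C(\boldsymbol\pi)=\min_{w\ge0,\ \|w\|_1\le HC}\ \sum_p\sum_e\big(d_p^{\pi_p}(e)-w(e)\big)_+ .$$

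Thus $\mathrm{unc}_C(\boldsymbol\pi)=0$ exactly when $\mathrm{Cov}(\boldsymbol\pi)\le C$. The players do not know the covering measure $w$. Several kinds of structure make these quantities small.

**Lemma 1.**

1. If the policies of a profile visit at most $m$ pairs altogether, then $\mathrm{Cov}(\boldsymbol\pi)\le m/H$.
2. If the vectors $d_p^{\pi_p}$ span a space of dimension $r$, then $\mathrm{Cov}(\boldsymbol\pi)\le r$.
3. Suppose that the tasks form $C$ groups, each $\epsilon$-dissimilar in the sense of [1]. That is, within a group the initial distributions agree, and $|R_p(e)-R_{p'}(e)|\le\epsilon$ and $\|\mathbb P_p(\cdot\mid e)-\mathbb P_{p'}(\cdot\mid e)\|_1\le\epsilon/H$ for all $e$. Then some profile has $\mathrm{unc}_C(\boldsymbol\pi)\le MH\epsilon$ and $V_{0,p}^\star-V_{0,p}^{\pi_p}\le4H\epsilon$ for all $p$.

## 3 Algorithm

The players share a weight $y(e)$ for each pair. Each player discourages its own exploration by charging itself a random *toll* of order $1/y(e)$ for using $e$. The tolls make its optimistic value function violate some Bellman inequalities of its true MDP. The player audits these inequalities at random precisions and votes for pairs that appear violated. Pairs that receive a vote become cheaper for everybody.

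Let $c_0$ be a large absolute constant. Given a tuning parameter $\hat C\ge1$, set
$$L=\lceil c_0\ln(2MSAK)\rceil,\qquad J=16H^2L,\qquad q=H^{-4}\sqrt{\frac{\hat CK}{SM(M+A)}} .$$

---

**Algorithm 1: Toll-Audit**

Initialize $y\equiv1/A$. Each player holds a function $\underline V\equiv0$ and an arbitrary policy $\phi$, which it carries from round to round.

In stage $i=0,1,\dots$, set $n=2^i$ and run $J$ rounds of the following form. Stop after $K$ episodes.

1. **Tolls.** Each player sets $\gamma(s,\phi(s))=0$ for all $s$. For every other pair it independently draws $\gamma(e)\sim\mathrm{Unif}[0,1/y(e)]$.
2. **Learning.** Each player runs $n$ episodes of Q-learning with these tolls.
3. **Audit.** Each player runs $Hn$ audit episodes and announces its votes.
4. **Promotion.** Every pair that has at least one vote and $y(e)<K$ is *promoted*: its weight is doubled.

---

We describe steps 2 and 3 for one player and omit the index $p$.

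**Learning with tolls.** Define caps $u_{H+1}=0$ and $u_h=1+(1+1/H)u_{h+1}$, so that $H-h+1\le u_h<2H$. Define bonuses
$$b_t=2\sqrt{H^3L/t},\qquad \beta(N)=\min\Big\{2H,\ 2^{14}HL\Big(\frac{qHA}N+\frac1{\sqrt N}\Big)\Big\},\qquad\beta(0)=2H .$$
At the start of the round, set $\overline Q(s,a)=u_h$ and $\underline Q(s,a)=0$ for $s\in\mathcal S_h$. Let $N(s)$ and $N(e)$ count visits in this round's learning episodes. Before each learning episode, and after the last one, compute for $s\in\mathcal S_h$
$$\theta(s)=\max_a\,(\overline Q-\gamma)(s,a),\qquad \overline V(s)=\min\{u_h,\ \theta(s)+\beta(N(s))\},$$
$$\omega=(\overline V-\underline V)_+,\qquad g=\overline V+\omega/H .$$
A subscript $k$ denotes a value just before the $k$-th learning episode. That episode uses a policy $\psi_k$ that attains the maximum in $\theta_k$.

Let $\alpha_t=\frac{H+1}{H+t}$ and $\alpha_t^l=\alpha_l\prod_{j=l+1}^t(1-\alpha_j)$. After an episode, consider each pair $e=(s,a)$ that it visited. Suppose that $e$ has now been visited in learning episodes $k_1,\dots,k_t$, with rewards $r_l$ and next states $s_l'$. Update
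$$\overline Q(e)\leftarrow\min\Big\{\overline Q(e),\ \sum_{l\le t}\alpha_t^l\big(r_l+g_{k_l}(s_l')\big)+b_t\Big\},$$
$$\underline Q(e)\leftarrow\max\Big\{\underline Q(e),\ \sum_{l\le t}\alpha_t^l\big(r_l+\underline V_{k_l}(s_l')\big)-b_t\Big\}.$$
If $\underline Q(e)-\gamma(e)>\underline V(s)$, set $\underline V(s)\leftarrow\underline Q(e)-\gamma(e)$ and $\phi(s)\leftarrow a$.

**Auditing the Bellman inequalities.** Freeze all of the above quantities, and let $\beta_s=\beta(N(s))$ and $f=\overline V+\omega/(2H)$. Call $s\in\mathcal S_h$ *active* if $\overline V(s)<u_h$. Draw independent tolerances $\tau(e)$ from the exponential distribution with rate $q$. Open a *test* for each $e=(s,a)$ such that $s$ is active and $\tau(e)\le2H$.

For each $h\in[H]$ and $k\in[n]$, run the following episode. Follow $\psi_k$ before layer $h$. If the state reached in layer $h$ has open tests, take the action of the first one and give the outcome $(r,s')$ to that test. Follow $\phi$ at all remaining steps.

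After a test has received $t$ samples, let $\hat f$ and $\hat g$ be its averages of $r+f(s')$ and $r+g(s')$, and let $\rho_t=2H\sqrt{L/t}$.

- If $\hat g-\rho_t\ge\theta(s)+\tau(e)/2$, close the test and **vote** for $e$.
- Otherwise, if $\hat f+\rho_t\le\overline V(s)+\tau(e)$, close it without a vote.

The state bonus $\beta$ ensures that the replayed policies visit each active state often enough to finish its tests. The gap between $f$ and $g$ stops a test early when its action leads to poorly known states, where testing could be expensive.

## 4 Performance guarantees

### 4.1 Upper bounds

**Theorem 1 (Upper bound).** For arbitrary MDPs, every profile $\boldsymbol\pi$ and every $C\ge1$, Toll-Audit satisfies
$$\mathbb E\,\mathrm{Reg}(K)\le K\sum_p\big(V_{0,p}^\star-V_{0,p}^{\pi_p}\big)+12H^2K\,\mathrm{unc}_C(\boldsymbol\pi)+\tilde O\Big(H^6\,\frac{C+\hat C}{\sqrt{\hat C}}\sqrt{S(M+A)MK}\Big).\tag{1}$$
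In particular, if $C^\star\le\hat C$, then
$$\mathbb E\,\mathrm{Reg}(K)\le\tilde O\Big(H^6\sqrt{\hat C\,S(M+A)MK}\Big).$$

For $\epsilon$-dissimilar tasks with subpar set $\mathcal I_\epsilon$, the gap-independent bound of [1] is
$$\tilde O\Big(M\sqrt{H^2(SA-|\mathcal I_\epsilon|)K}+\sqrt{MH^2|\mathcal I_\epsilon|K}+MH^4S^2A\Big).$$
Optimal pairs are never subpar, so this expression is always at least of order $H\sqrt{S(M+A)MK}$. Hence, for constant $C^\star$ and $H$, Theorem 1 gives tasks with very different models the rate that [1] guarantees for *identical* tasks. The players share no rewards or transitions, and they communicate only $\tilde O(H^2)$ times.

Mistuning does not cause linear regret. For example, the default $\hat C=1$ replaces $\sqrt{C^\star}$ by $C^\star$. Also, by Lemma 1, tasks that form $\hat C$ groups of $\epsilon$-dissimilar MDPs have regret $\tilde O\big(H^6\sqrt{\hat CS(M+A)MK}+H^3\epsilon MK\big)$, with neither $\epsilon$ nor the groups known.

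The next result keeps the baseline's guarantee when the tasks do not overlap.

**Theorem 2 (No negative transfer).** Toll-Audit can be modified so that, for arbitrary MDPs, its expected collective regret is at most $\tilde O(M\sqrt{H^3SAK})$ and also at most a constant times the right side of (1).

### 4.2 Lower bounds

**Theorem 3 (Lower bound).** Let $H,A,C\ge2$, $S\ge4H$, $K\ge SA$ and $M\ge1$ be integers. For every algorithm there are tasks with $C^\star\le C$ on which
$$\mathbb E\,\mathrm{Reg}(K)\gtrsim H\sqrt{S\,\min\{C(M+A),\,MA\}\,MK}.$$

Theorems 2 and 3 match up to logarithms and powers of $H$. The rate has two parts. The term $M\sqrt{CSK}$ is the cost of personalization, and it is necessary even when the covering measure is known. The term $\sqrt{CSAMK}$ is the shared cost of finding the useful pairs. Over this class, cooperation improves on individual learning by a factor of order $\sqrt{\min\{M,A\}/C}$ when that exceeds one.

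## 5 Related Work

**Multi-task and concurrent RL.** Our protocol and motivating question come from Zhang and Wang [1], who build on the bandit model of Wang et al. [2]. Other guarantees use separated clusters of identical MDPs [3, 4], shared representations [5], small heterogeneity [6], or common dynamics with personal rewards [7]. We use none of these conditions. With unknown dissimilarity, [2] shows that asymptotic gap-dependent gains are essentially impossible. Our gains are gap-independent.

**Bandits with few useful arms.** Azizi et al. [8] study sequences of bandit tasks with a small set of optimal arms. Lee et al. [9] study contexts that fall into $r$ groups with identical rewards. Lu and Zhang [10] obtain the optimal regret for that model by constructing a shared candidate set. With contexts read as players, their rate is $\sqrt{r(M+A)MK}$, which has the form of ours at $S=H=1$. These are the closest precedents. In a bandit, however, an arm can be evaluated without learning how to reach it or what to do afterwards.

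**Coverage.** Given a reference policy that covers an optimal policy with coefficient $C$, a single task can be solved to accuracy $\varepsilon$ with order $SC/\varepsilon^2$ episodes, up to logarithms and horizon factors [12]. For $M\ge A$, our players attain the corresponding regret without such a policy. Xie et al. [11] define coverability over the policies of one MDP, and observe that its single-policy version is vacuous. Definition 1 applies their coefficient across MDPs, with one policy for each. The uncovered mass resembles the partial concentrability of Li et al. [13].

**Techniques.** Sampling constraints and doubling the weights of violated ones is Clarkson's method for linear programming [14], and Lemma 6 uses an $\varepsilon$-net argument [23]. Sampling Bellman constraints for planning appears in [15]. The learning step uses the step sizes and recursion of Jin et al. [16], with two-sided value bounds as in [17]. The term $\omega/H$ is related to dilated bonuses [18], and action-dependent penalties on optimistic indices appear in [19].

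## 6 Conclusion and Future Directions

Overlap of optimal trajectories is enough for transfer in multi-task RL, and joint coverability gives its minimax rate up to logarithms and powers of the horizon.

Several questions remain. The horizon dependence is $H^6$ in the upper bound and $H$ in the lower bound. The optimal dependence on $C^\star$ uses a tuning parameter, and we do not know whether this is necessary. Our result also does not replace that of [1] on every instance: when the models are very close and $C^\star$ is large, pooling data can give a better bound. Finally, it would be valuable to extend Bellman audits to function approximation.

## A Proof of Lemma 1

Item 1 holds because occupancies are at most one.

For item 2, choose $r$ of the vectors that span the largest volume, that is, a barycentric spanner [22]. By Cramer's rule, each $d_p^{\pi_p}$ is a combination of these with coefficients in $[-1,1]$. It is therefore bounded entrywise by their sum, which has mass $rH$.

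For item 3, fix a policy and two tasks in the same group. By induction on $h$, its layer-$h$ occupancies in the two tasks differ by at most $(h-1)\epsilon/H$ in $\ell_1$. The full occupancies thus differ by at most $H\epsilon$, and the returns by at most $2H\epsilon$. Give every player an optimal policy of a fixed representative of its group, and let $w$ be the sum of the representatives' occupancies. ∎

## B Additional Definitions Used in the Proofs

For the analysis, we let the last round run to completion. There are at most $L$ stages, and $n\le\min\{K,1+K/H^3\}$ in each. Every pair is promoted at most $\lceil\log_2(AK)\rceil\le L$ times.

For a set $\mathcal V$ of pairs, write $y(\mathcal V)=\sum_{e\in\mathcal V}y(e)$. The total weight $Y=y(\mathcal S\times\mathcal A)$ lies in $[S,2SAK]$. Within a round, $y$ denotes the weights before promotion and $\mathcal U$ is the set of promoted pairs.

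Fix a player and a round. Quantities without an episode subscript take their frozen values. Let $V^\gamma$ be the optimal value function for the mean rewards $R-\gamma$. For $e=(s,a)$, define

- the *violation* $v(e)=(\mathcal Tf(e)-\overline V(s))_+$;
- the *excess* $\sigma(e)=(\mathcal Tg(e)-\theta(s))_+$;
- the *loss* $\ell(e)=\underline V(s)-\mathcal T\underline V(e)$;
- the *tolled gap* $\Delta(e)=V^\gamma(s)-\mathcal TV^\gamma(e)+\gamma(e)\ge0$.

Some facts follow directly from the updates. The function $\underline V$ never decreases. Within a round, $\overline V_k$, $\omega_k$ and $g_k$ never increase. On $\mathcal S_h$, the functions $\underline V,\theta,\overline V,\omega$ lie in $[0,u_h]$, and so does every target $r+F(s')$ with $F\in\{\underline V,f,g\}$. Consequently $v,\sigma\le2H$, and $v$ vanishes at inactive states. At an active state, $\overline V(s)=\theta(s)+\beta_s$ and $\beta_s<2H$.

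We also use the following properties of the step sizes [16, Section 4 and Lemma 4.1]:
$$\sum_{l\le t}\alpha_t^l=1,\qquad\sum_{l\le t}(\alpha_t^l)^2\le\frac{2H}t,\qquad\sum_{t\ge l}\alpha_t^l=1+\frac1H.\tag{2}$$

## C Proof of the Upper Bounds

**Proof outline.** Sections C.1 and C.2 give the concentration events and the validity of the value bounds. Sections C.3 and C.4 bound the costs of learning and auditing. Section C.5 shows that the total weight grows slowly and that unpromoted pairs have small violations. Section C.6 deduces that each player's lower bound approaches the value of its comparator along the comparator's trajectories. Sections C.7 and C.8 prove Theorems 1 and 2.

### C.1 A clean event

For $s\in\mathcal S_h$, let $N'(s)$ count the visits to $s$ in the $n$ audit episodes for layer $h$. Let $\mathfrak F$ be the family of sets
$$\{(s,a):\mathcal TF(s,a)>\vartheta(s)\},\qquad F,\vartheta\in\mathbb R^{\mathcal S}.$$
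Let $E$ be the event that the following hold for every player and round.

- **(E1)** For $F\in\{g,\underline V\}$, after the $t$-th learning visit to any $e$,
$$\Big|\sum_l\alpha_t^l\big(r_l+F_{k_l}(s_l')-\mathcal TF_{k_l}(e)\big)\Big|\le b_t .$$
- **(E2)** After $t$ samples of any test, $|\hat f-\mathcal Tf(e)|\le\rho_t$ and $|\hat g-\mathcal Tg(e)|\le\rho_t$.
- **(E3)** $N'(s)\ge N(s)/4-2L$ for all $s$.
- **(E4)** $\sum_a(\tau(s,a)+\beta_s)^{-2}\le2qA/\beta_s+L/\beta_s^2$ for all $s$.
- **(E5)** Every nonempty $\mathcal V\in\mathfrak F$ contains a pair with $\gamma(e)\le4SL/y(\mathcal V)$.

**Lemma 2.** $\Pr(E^c)\lesssim MSAK^2\exp(-L)$.

*Proof.* Each inequality in (E1) and (E2) fails with probability at most $2\exp(-L)$, by the Azuma–Hoeffding inequality and (2).

For adapted variables $X_k\in[0,1]$ with conditional means $\mu_k$, both $\exp\sum(X_k-2\mu_k)$ and $\exp\sum(\mu_k/2-X_k)$ are supermartingales. Hence each of
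$$\sum X_k\le2\sum\mu_k+L,\qquad\sum X_k\ge\tfrac12\sum\mu_k-L$$
fails with probability at most $\exp(-L)$. For both $N(s)$ and $N'(s)$, the conditional means sum to $\sum_kd^{\psi_k}(s)$. This gives (E3). For (E4), condition on the learning phase and apply the first inequality to the variables $\beta_s^2/(\tau(s,a)+\beta_s)^2$. They are independent, and their means are at most $q\beta_s$.

The members of $\mathfrak F$ are positivity sets of functions from a fixed vector space of dimension at most $2S+1$. So $\mathfrak F$ has VC dimension at most $2S+1$, and Sauer's lemma gives $|\mathfrak F|\le(SA+1)^{3S}\le\exp(3SL)$. Given the history before the round, a fixed $\mathcal V$ violates (E5) with probability at most
$$\prod_{e\in\mathcal V}\Big(1-\frac{4SL\,y(e)}{y(\mathcal V)}\Big)_+\le\exp(-4SL).$$
A union bound finishes the proof. ∎

Every random quantity whose expectation we bound below is at most a fixed polynomial in $M,S,A,K$ in absolute value. For large $c_0$, the event $E^c$ therefore contributes at most $(2MSAK)^{-10}$ to each expectation. These contributions are absorbed by the stated bounds, and we omit them.

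### C.2 Validity of value function bounds

**Lemma 3.** On $E$, for every player, round and $k\le n+1$:

1. $\overline Q_k\ge\mathcal Tg_k$ and $\underline Q_k\le\mathcal T\underline V_k$;
2. $\underline V_k(s)\le(\mathcal T\underline V_k-\gamma)(s,\phi_k(s))$ for all $s$;
3. $\underline V_k\le V^\gamma\le\overline V_k$.

In particular, $\omega_k=\overline V_k-\underline V_k$ and $v\le\sigma\le\gamma$.

*Proof.* Item 1 holds at initialization. It is preserved by (E1), because $g_k$ is nonincreasing and $\underline V_k$ is nondecreasing.

Item 2 holds at the start of the first round, where $\underline V=0$. It carries over to the start of each later round, because the new tolls on $\phi$ are zero. Item 1 and the monotonicity of $\underline V$ preserve it during a round.

Item 3 follows by backward induction over layers. The lower bound uses item 2. The upper bound uses item 1, $g_k\ge\overline V_k$, and $V^\gamma\le u_h$ on $\mathcal S_h$.

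Finally, $\theta(s)\ge\overline Q(e)-\gamma(e)\ge\mathcal Tg(e)-\gamma(e)$ gives $\sigma\le\gamma$. At active states, $f\le g$ and $\overline V\ge\theta$ give $v\le\sigma$. At other states $v=0$. ∎

### C.3 The cost of learning

Let $s_h^k$ be the layer-$h$ state in learning episode $k$, and define
$$\zeta_k(s)=(\overline Q_k-\underline Q_k)(s,\psi_k(s))+\beta(N_k(s)),\qquad Z_h=\sum_{k\le n}\zeta_k(s_h^k).$$
For $e=(s,\psi_k(s))$, the definition of $\overline V_k$ gives $\overline V_k(s)-\underline Q_k(e)+\gamma(e)\le\zeta_k(s)$. The updates give $\underline V_k(s)\ge\underline Q_k(e)-\gamma(e)$. On $E$, we also have $\underline V\le V^\gamma\le\overline V_k$ and $\underline Q_k\le\mathcal T\underline V\le\mathcal TV^\gamma$. Therefore
$$\max\{\omega_k(s),\ \Delta(e),\ \ell(e)\}\le\zeta_k(s).\tag{3}$$

**Lemma 4.** For every player, round and layer,
$$\mathbb EZ_h\lesssim L^2\big(H^4\,\mathbb EY+H^2qSA+H^2\sqrt{Sn}\big).$$

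*Proof.* Work on $E$. If $e$ has $t\ge1$ visits before episode $k$, then
$$(\overline Q_k-\underline Q_k)(e)\le\Big(1+\frac1H\Big)\sum_l\alpha_t^l\,\omega_{k_l}(s_l')+2b_t .$$
For $t=0$, the left side is at most $2b_1$. Sum over episodes, and use (3) and the last identity in (2). This bounds $Z_h$ by $(1+1/H)^2Z_{h+1}$ plus the bonuses in layer $h$. Since $(1+1/H)^{2H}\le8$,
$$Z_h\le8\Gamma,\qquad\text{where}\quad\Gamma=12\sum_e\sqrt{H^3LN(e)}+\sum_s\sum_{j<N(s)}\beta(j).$$
By (3), we also have $\sum_eN(e)\Delta(e)\le8H\Gamma$.

Call $e$ *competitive* if $\gamma(e)=0$ or $\Delta(e)<\gamma(e)/2$. For every other pair, the AM–GM inequality gives
$$12\sqrt{H^3LN(e)}\le\frac{N(e)(\gamma(e)+1/n)}{32H}+\frac{1152H^4L}{\gamma(e)+1/n}.$$
Because $\gamma\le2\Delta$ on these pairs, the first terms sum to at most $\Gamma/2+1$. For a randomly drawn toll,
$$\mathbb E\big[(\gamma(e)+1/n)^{-1}\mid y\big]=y(e)\ln\big(1+n/y(e)\big)\le y(e)L .$$
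So the second terms have expected sum $O(H^4L^2\,\mathbb EY)$.

We claim that the expected number of competitive pairs is at most $3S$. Consider a pair $(s,a)$ with a random toll, and condition on the earlier rounds and all other tolls. As the MDP is layered, this fixes
$$x_a=\mathcal TV^\gamma(s,a)-\max_{a'\ne a}(\mathcal TV^\gamma-\gamma)(s,a').$$
Since $\Delta(s,a)\ge\gamma(s,a)-x_a$, the inequality $\Delta(s,a)<\gamma(s,a)/2$ implies $\gamma(s,a)<2x_a$. The toll is uniform, so this is at most twice as likely as $\gamma(s,a)<x_a$. The latter event says that $a$ is the unique optimal action at $s$ under the tolls, and it holds for at most one $a$. Adding the $S$ toll-free pairs proves the claim.

By Cauchy–Schwarz and $\sum_eN(e)=Hn$, competitive pairs contribute $O(H^2\sqrt{LSn})$ to $\mathbb E\Gamma$. The state bonuses sum to $O(HS+H^2L^2qSA+HL\sqrt{SHn})$. Move $\Gamma/2$ to the left side and use $Y\ge S$. ∎

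### C.4 Validity and cost of the audit

**Lemma 5.** On $E$, a vote for $e$ implies $\tau(e)\le2\sigma(e)$, and the absence of a vote implies $v(e)\le\tau(e)$. The expected sum of $\ell(e)_+$ over all of a player's test samples in a round is $O(H^3L^2qSA)$.

*Proof.* Work on $E$. For a test of $e=(s,a)$, let
$$m_1=\overline V(s)+\tau(e)-\mathcal Tf(e),\qquad m_2=\mathcal Tg(e)-\theta(s)-\tau(e)/2,\qquad m=\max\{m_1,m_2\}\le4H .$$
Since $s$ is active,
$$2m\ge m_1+m_2=\beta_s+\frac{\tau(e)}2+\frac{\mathbb P\omega(e)}{2H}.\tag{4}$$
By (E2), the test closes once $2\rho_t\le m$. It thus needs at most
$$\Big\lceil\frac{16H^2L}{m^2}\Big\rceil\le\frac{32H^2L}{m^2}\le\frac{2^9H^2L}{(\tau(e)+\beta_s)^2}$$
samples.

Because $\beta_s<2H$, the second term attains the minimum in the definition of $\beta$. This implies $N(s)\ge16L$. By (E4), it also implies that the tests at $s$ together need at most
$$2^9H^2L\Big(\frac{2qA}{\beta_s}+\frac L{\beta_s^2}\Big)\le(2^{-4}+2^{-19})N(s)\le\frac{N(s)}8$$
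samples. By (E3), $N'(s)\ge N(s)/8$, so every test closes.

For tested pairs, the two implications now follow from (E2) and the closing rules. For an untested pair, either $v(e)=0$ or $\tau(e)>2H\ge v(e)$.

For the cost, $f-\underline V=(1+\frac1{2H})\omega$ and (4) give
$$\ell(e)\le\overline V(s)-\mathcal Tf(e)+\Big(1+\frac1{2H}\Big)\mathbb P\omega(e)\le m+2(2H+1)m\le7Hm .$$
The samples of this test therefore contribute $O(H^3L/m)$, which is $O\big(H^3L/(\tau(e)+\beta_s)\big)$. Since $\beta_s\ge H/\sqrt n$, conditionally on the learning phase,
$$\mathbb E\,\frac{\mathbf 1\{\tau(e)\le2H\}}{\tau(e)+\beta_s}\le q\ln(1+2H/\beta_s)\le qL .$$
Sum over the $SA$ pairs. ∎

### C.5 The shared weights

This section contains the only arguments that connect different players.

**Lemma 6.** In every round, $\mathbb EY\lesssim S+H^2L^4qMS$. Moreover, for every pair $e$,
$$\mathbb E\Big[\mathbf 1\{e\notin\mathcal U\}\sum_pv_p(e)\Big]\lesssim\frac MK+\frac1q .$$

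*Proof.* Fix a player and work on $E$. For $z>0$, the set $\mathcal V_z=\{e:\sigma(e)>z\}$ belongs to $\mathfrak F$. By Lemma 3, all its tolls exceed $z$. So (E5) gives $y(\mathcal V_z)\le4SL/z$, and
$$\sum_ey(e)\sigma(e)=\int_0^{2H}y(\mathcal V_z)\,dz\le1+4SL\ln(2HY)\lesssim SL^2 .$$
Here we split the integral at $z=1/Y$.

By Lemma 5, a promotion of $e$ requires $\tau_p(e)\le2\sigma_p(e)$ for some $p$. Given the history up to the audit, this has probability at most $2q\sum_p\sigma_p(e)$. A promotion adds $y(e)$ to $Y$. Hence $\mathbb EY$ grows by $O(qMSL^2)$ per round. There are at most $JL$ rounds, which proves the first claim.

For the second claim, let $x=\sum_pv_p(e)$. If $y(e)\ge K$, then $v_p(e)\le\gamma_p(e)\le1/K$ for all $p$, so $x\le M/K$. Otherwise, $e\notin\mathcal U$ means that nobody voted for $e$. By Lemma 5, this requires $\tau_p(e)\ge v_p(e)$ for all $p$, which has conditional probability $\exp(-qx)$. Finally, $x\exp(-qx)\le1/q$. ∎

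**Lemma 7.** There is a number $\bar\Gamma\ge H$ with
$$\bar\Gamma=\tilde O\big(H^6qS(M+A)+H^4S+\sqrt{HSK}\big)$$
such that, for every player and round,
$$\mathbb E\langle\nu,\omega\rangle\le\frac{\bar\Gamma}n,\qquad\mathbb E\sum_{\pi}\big(\langle\nu,\underline V\rangle-V_0^\pi\big)_+\lesssim H^2\bar\Gamma .$$
The sum is over the $(H+1)n$ policies executed in the round.

*Proof.* Lemmas 4 and 6, with $n\le1+K/H^3$, give $\mathbb EZ_h\le\bar\Gamma$ for a number of the stated order. The first claim follows from $\omega\le\omega_k\le\zeta_k$.

For the second claim, telescoping gives, for any policy $\pi$,
$$\langle\nu,\underline V\rangle-V_0^\pi=\sum_ed^\pi(e)\ell(e)\le\sum_ed^\pi(e)\ell(e)_+ .$$
Steps that follow $\phi$ have $\ell\le0$ by Lemma 3. Each $\psi_k$ is used for an initial segment of at most $H+1$ episodes. By (3), these segments contribute at most
$$(H+1)\sum_k\sum_sd^{\psi_k}(s)\zeta_k(s),$$
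whose expectation is $(H+1)\sum_h\mathbb EZ_h$. All remaining steps are test samples, and Lemma 5 bounds their contribution. ∎

### C.6 Progress along the comparator's trajectories

Fix a player and a policy $\pi$. For the current $\underline V$, define
$$D=(V^\pi-\underline V)_+,\qquad\Phi=\mathbf 1\{V_0^\pi>\langle\nu,\underline V\rangle\}\sum_sd^\pi(s)D(s).$$
Both quantities are nonincreasing in time, and $V_0^\pi-\langle\nu,\underline V\rangle\le\Phi\le H^2$.

Lemma 6 does not control the violations of promoted pairs, and there may be promotions in every round. However, a single trajectory has only $H$ pairs, so it contains a promoted pair in at most $HL$ rounds. The next lemma uses this observation.

**Lemma 8.** Consider a complete stage. Let the superscript $j$ refer to the end of its $j$-th round, and $0$ to its start. On $E$,
$$\Phi^J\le\frac{\Phi^0}4+\frac1J\sum_{j=1}^J\Big(3H\langle\nu,\omega^j\rangle+4H\sum_{e\notin\mathcal U^j}d^\pi(e)v^j(e)\Big).$$

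*Proof.* We may assume $V_0^\pi>\langle\nu,\underline V^J\rangle$, since otherwise $\Phi^J=0$. The indicator in $\Phi$ then equals one throughout the stage.

Fix the algorithm's outcome. Let $\mathbb E_\pi$ be the expectation over a fresh trajectory $s_1,\dots,s_{H+1}$ of $\pi$, and write $e_h=(s_h,\pi(s_h))$. Consider one round and drop its superscript. Let $\eta$ be the first $h$ with $e_h\in\mathcal U$, or $H+1$ if there is none. Put
$$X=V^\pi-\overline V,\qquad B=\sum_{h<\eta}v(e_h)+\sum_{h\ge\eta}D(s_h).$$
For $e=(s,\pi(s))$, the Bellman equation for $\pi$ gives
$$X(s)=\mathbb P(V^\pi-f)(e)+\mathcal Tf(e)-\overline V(s)\le\mathbb P\Big(X-\frac\omega{2H}\Big)(e)+v(e).$$
Iterate this up to the stopping time $\eta$, and use $X\le D$. On $\{h\le\eta\}$ we obtain
$$X(s_h)+\frac1{2H}\,\mathbb E_\pi\Big[\sum_{h<t\le\eta}\omega(s_t)\ \Big|\ s_1,\dots,s_h\Big]\le\mathbb E_\pi[B\mid s_1,\dots,s_h].\tag{5}$$
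As $\omega$ and $B$ are nonnegative, (5) implies
$$\mathbb E_\pi\sum_{h<\eta}X(s_h)_+\le H\,\mathbb E_\pi B .$$
Our assumption gives $-\langle\nu,X\rangle\le\langle\nu,\omega\rangle$. So (5) at $h=1$ also implies
$$\mathbb E_\pi\sum_{h<\eta}\omega(s_h)\le(2H+1)\langle\nu,\omega\rangle+2H\,\mathbb E_\pi B .$$
Use $D\le X_++\omega$ before time $\eta$, and bound the remaining terms of $\Phi$ by $B$. This yields
$$\Phi\le3H\langle\nu,\omega\rangle+4H\,\mathbb E_\pi B.\tag{6}$$

For any trajectory, $\eta^j\le H$ holds in at most $HL$ rounds. Since $D^j\le D^0$,
$$\sum_j\mathbb E_\pi B^j\le HL\,\Phi^0+\sum_j\sum_{e\notin\mathcal U^j}d^\pi(e)v^j(e).$$
Average (6) over the rounds, and use $\Phi^J\le\Phi^j$ and $J=16H^2L$. ∎

### C.7 Concluding the regret bound

*Proof of Theorem 1.* Let $w$ attain $\mathrm{unc}_C(\boldsymbol\pi)$. We have $d_p^{\pi_p}\le w+(d_p^{\pi_p}-w)_+$ and $v_p\le2H$. So Lemma 6 gives, in every round,
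$$\mathbb E\sum_p\sum_{e\notin\mathcal U}d_p^{\pi_p}(e)v_p(e)\le\Upsilon,\qquad\Upsilon=O\Big(HC\Big(\frac1q+\frac MK\Big)\Big)+2H\,\mathrm{unc}_C(\boldsymbol\pi).$$
Define $\Phi_p$ using the comparator $\pi_p$, and let $\Psi_i=\mathbb E\sum_p\Phi_p$ at the start of stage $i$. Lemmas 7 and 8 give
$$\Psi_{i+1}\le\Psi_i/4+3HM\bar\Gamma\,2^{-i}+4H\Upsilon .$$
Since $\Psi_0\le MH^2\le HM\bar\Gamma$, induction yields
$$\Psi_i\le12HM\bar\Gamma\,2^{-i}+6H\Upsilon .$$

Suppose that player $p$ executes $\pi$ in a round of stage $i$, and let $\underline V_p$ be that round's frozen function. Then
$$V_{0,p}^{\pi_p}-V_{0,p}^\pi\le\Phi_p+\big(\langle\nu_p,\underline V_p\rangle-V_{0,p}^\pi\big)_+ ,$$
where $\Phi_p$ is evaluated at the start of the stage. Stage $i$ has $J$ rounds and $J(H+1)2^i$ episodes. Summing with Lemma 7,
$$\mathbb E\sum_{p,k}\big(V_{0,p}^{\pi_p}-V_{0,p}^{\pi^k(p)}\big)\le\tilde O(H^4M\bar\Gamma)+6HK\Upsilon .$$
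The right side is $12H^2K\,\mathrm{unc}_C(\boldsymbol\pi)$ plus
$$\tilde O\Big(H^{10}qSM(M+A)+\frac{H^2CK}q+H^{9/2}M\sqrt{SK}+H^8MS+H^2CM\Big).$$
By the choice of $q$, the first two terms give the last term of (1).

The left side is also at most $MKH$. So the final two terms may be replaced by their geometric means with $MKH$, namely $H^{9/2}M\sqrt{SK}$ and $H^{3/2}M\sqrt{CK}$. These and the third term are absorbed, because $(C+\hat C)/\sqrt{\hat C}\ge\sqrt C$. Adding $K\sum_p(V_{0,p}^\star-V_{0,p}^{\pi_p})$ proves (1). ∎

### C.8 Avoiding negative transfer

*Proof of Theorem 2.* With doubling, the baseline algorithm has regret at most $\Lambda\sqrt t$ simultaneously for all $t\le K$, where $\Lambda=\tilde O(\sqrt{H^3SA})$. Take $\Lambda\ge H\sqrt L$. By Azuma's inequality, every sum of $t$ returns used below is within $\Lambda\sqrt t$ of the sum of its conditional means. Both statements fail with negligible probability, as in Section C.1. Put $G=\Lambda\sqrt K$.

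**The modification.** Each player draws an independent standard exponential variable $\xi_p$, and sets
$$z_p=1+M\xi_p,\qquad T_p=\lfloor K/z_p^2\rfloor .$$
Divide the episodes into blocks of two. The first episode of block $k$ is the $k$-th episode of Toll-Audit. In the second, player $p$ runs a private copy of the baseline if $k\le T_p$. Otherwise it repeats its preceding policy and discards the data.

After block $k$, a player with $T_p\ge1$ computes $\hat\varrho_p(k)$. This is $k$ times the average return of its private copy, minus its total return in the $k$ episodes of Toll-Audit. It raises an alarm if $\hat\varrho_p(k)\ge5Gz_p$. After the first alarm, all players run the baseline afresh for the remaining episodes.

**Accuracy of alarms.** Imagine that Toll-Audit is run for all $K$ of its episodes, and let $\varrho_p(k)$ be player $p$'s regret after $k$ of them. This run is independent of the $\xi_p$. For $t=\min\{k,T_p\}\ge1$, we have $k/\sqrt t\le\sqrt{2K}\,z_p$. Therefore
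$$|\hat\varrho_p(k)-\varrho_p(k)|\le2k\Lambda/\sqrt t+G\le4Gz_p .$$
An alarm by $p$ thus implies $\varrho_p(K)\ge GM\xi_p$. No alarm after block $k$ implies $\varrho_p(k)\le9Gz_p$. The latter bound also holds when $T_p=0$, since then $Gz_p\ge HK$.

**The bound (1).** An alarm occurs with probability at most $\sum_p\mathbb E\varrho_p(K)/(GM)$, and the regret after it is at most $GM$. The private copies cost at most
$$\sum_p\mathbb E[G/z_p]\le G\min\{M,\ 1+\ln(1+M)\}.$$
The total expected regret is therefore at most $3\sum_p\mathbb E\varrho_p(K)+\tilde O(G)$. Theorem 1 bounds the first term, and the last term of (1) absorbs the second.

**The individual guarantee.** Condition on the run of Toll-Audit. For $x\ge0$, let $k_x$ be the first $k$, if there is one, with $\sum_p\varrho_p(k)\ge9GM(1+x)$. Completing block $k_x$ without an alarm requires
$$\xi_p\ge\frac{\varrho_p(k_x)}{9GM}-\frac1M\quad\text{for all }p,$$
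which has probability at most $\exp(-x)$. Integrating over $x$, the expected regret of Toll-Audit through the last alarm-free block is at most $18GM$. The repeated episodes, one further block, the private copies and the final baseline run add $O(GM)$. The total is $\tilde O(M\sqrt{H^3SAK})$. ∎

## D Proof of the Lower Bound

We use the following consequence of [21, Theorem A.2].

**Lemma 9.** Consider $N\ge2$ Bernoulli arms. One uniformly chosen arm has mean $\frac12+\delta$, and the others have mean $\frac12$. If $T\ge N$ and $\delta=\frac14\sqrt{N/T}$, then every strategy has expected regret at least $\sqrt{NT}/20$ over $T$ pulls.

*Proof of Theorem 3.* We use the MDP layout of [1] with a different choice of parameters.

**Construction.** The first layer has $S_1=S-2(H-1)\ge S/2$ states, a uniform initial distribution, and zero rewards. Each later layer has a good state with reward one and a bad state with reward zero. From the second layer onward, every action preserves whether the state is good. At $s\in\mathcal S_1$, action $a$ takes player $p$ to the good state with probability $\mu_p(s,a)$.

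Fix $r\in[M]$ and $2\le N\le A$. Form $r$ groups of $m=\lfloor M/r\rfloor$ players. Independently for each group and each $s\in\mathcal S_1$, draw a special action uniformly from $[N]$. For the players in that group, let $\mu_p(s,a)$ be $\frac12+\delta$ at the special action, $\frac12$ elsewhere in $[N]$, and zero outside $[N]$. Here
$$T=\lfloor mK/S_1\rfloor\ge N,\qquad\delta=\tfrac14\sqrt{N/T}.$$
Leftover players have $\mu_p\equiv\frac12$, so the first group's optimal policy is optimal for them too.

**Coverability.** Choose optimal policies that take action $1$ in all later layers. Each such layer contributes at most $2$ to $\sum_e\max_pd_p^{\pi_p}(e)$, and the first layer contributes at most $\min\{r,N\}$. Hence $C^\star\le C$ whenever $\min\{r,N\}\le C$.

**Regret.** Fix a group and a first-layer state. The group's number of visits to that state is binomial with mean $mK/S_1$, so it is at least $T$ with probability at least $\frac12$.

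Condition on all initial states and all other special actions. On the first $T$ of these visits, the algorithm induces a bandit strategy, because all its other observations can be simulated. Actions outside $[N]$ are uninformative and worse than every action in $[N]$, so they cannot help. Each unit of bandit regret costs $H-1$ in the MDP. Applying Lemma 9 and summing over groups and states, the regret averaged over the construction is
$$\gtrsim HrS_1\sqrt{NT}\gtrsim H\sqrt{rN\,SMK}.$$

Take $(r,N)=(M,\min\{C,A\})$ or $(r,N)=(\min\{C,M\},A)$. Both choices have $C^\star\le C$, and one of them has
$$rN\ge\tfrac12\min\{C(M+A),\,MA\}.$$
Some realization of that construction therefore satisfies the claimed bound. ∎
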